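# Accurate Lipschitz-Resilient Scoring Requires Brute Force, Assuming SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The Solidago pipeline bounds each user's influence on several of its modules, and leaves open how to bound it end to end without losing accuracy. This paper determines the worst-case running time of such a guarantee, for noiseless comparisons that each user reports on an unknown personal scale. We normalize scores to $[-1,1]$ and require that no user move a score by more than $L$. We demand accuracy only when the users are unanimous and the scores remain identifiable after the removal of any $K$ of them. Let $L<1/5$ and $k=\lceil 1/L\rceil-1$, and let $n$ be the input size. For $K=k$, an exhaustive search meets both requirements in expected time $\tilde O(n^k)$. Assuming the randomized Strong Exponential Time Hypothesis (SETH), no pipeline meets them in time $O(n^{k-\varepsilon})$. This holds even if errors up to any constant $\eta<1-kL$ are tolerated, $K$ is a small power of $n$, and all users' scales agree within a factor $1+n^{-1+\varepsilon}$. The last condition is nearly tight: if the scales agree within $1+\eta/(8n)$, a randomized near-linear pipeline is resilient and $\eta$-accurate in expectation for logarithmic $K$.

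## 1 Introduction

Since September 2023, the Tournesol platform has scored videos by running Solidago [10] on its users' comparisons. Solidago is built around *Lipschitz resilience*, the requirement that one user move a score by at most $L$. Tournesol runs its aggregation with $L=0.1$.

This requirement is only proved for individual components. The authors of [10] list an end-to-end guarantee that preserves accuracy among their open challenges. They also point to a difficulty. Users express themselves on different scales, and Mehestan [1], the algorithm that reconciles these scales, is only guaranteed to work when users are very active. Solidago therefore calibrates on its most active users, and it relies on the comparison format to make the scales roughly equal from the start.

One may hope that a better algorithm would be resilient on all data, and accurate whenever the data determine the scores with enough redundancy. We show that such an algorithm exists, and that under SETH it cannot be much faster than exhaustive search. Roughly equal scales do not help.

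**Contributions.** Our main contribution is a lower bound on the running time of every resilient and accurate pipeline (Theorem 3.1), with an algorithm that matches its exponent for $L<1/5$ (Theorem 4.2). For $L=0.1$ and any tolerated error below $0.1$, the optimal exponent under SETH is exactly $9$.

Our secondary contribution is to identify two regimes where the cost disappears. In the table, $E$ is the number of entities, $L<1/2$, $k=\lceil 1/L\rceil-1$, and $\delta>0$ depends on $k$ and $\varepsilon$.

| Redundancy $K$ | Scale mismatch | Error | Time | Theorem |
|---|---|---|---|---|
| $n^\delta$ | $n^{-1+\varepsilon}$ | $\eta<1-kL$ | not $O(n^{k-\varepsilon})$, under SETH | 3.1 |
| $k$ | any | $0$ | $\tilde O(n^{\max(k,5)})$ expected | 4.2 |
| $O(\log(E/\eta)/L)$ | $\eta/(8E)$ | $\eta$ | $\tilde O(n)$, guarantees in expectation | 5.1 |
| $E/L$ | any | $0$ | polynomial | 5.2 |

Accuracy alone only takes Gaussian elimination, and resilience alone is achieved by a constant output. Moreover, a pipeline never has to report whether its input is redundant, so hardness of measuring redundancy does not directly apply to it. Our reduction shows that, on suitably randomized data, the score of one entity reveals this information anyway.

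The lower bound is conditional and concerns worst-case data. It makes no claim about the data collected by Tournesol.

**Related work.** The closest result is the analysis of Mehestan by Allouah, Guerraoui, Hoang and Villemaud [1]. Their algorithm is resilient and runs in polynomial time. It recovers unanimous preferences if every entity is scored often enough and *every two users* have scored a common pair of entities, each giving them distinct scores. They ask how this guarantee can be strengthened. Proposition 3.4 gives a limit in their own input model. Resilience to edits of single comparisons is studied in [6], without the requirement of recovering unanimous scores. We know of no earlier running-time lower bound for resilient scoring.

Resilient scoring is a Lipschitz extension problem. Such problems are studied in differential privacy, where general constructions take exponential time [5] and efficient extension is a stated question [4]. Linder, Raskhodnikova, Smith and Steinke [16] prove query lower bounds, with an exponent tight up to a constant factor, when the function to be extended is a black box. Our problem is explicit, and we obtain the exact exponent. Private algorithms for linear systems appear in [12].

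Our reduction passes through a sparse vector problem. Over the reals, that problem is hard to approximate [3]. Its parameterized version over finite fields is hard within constant factors [2], with time bounds $n^{k^{\Omega(1)}}$ [15]. These results do not give the exponent we need. Lemma 3.2 is a homogeneous linear counterpart of Marx's gap construction for monotone formulas [17], as sharpened by Guruswami, Lin, Ren and Zheng [9]. Like theirs, it pays $K^{O(k)}$ in size for a gap between $k$ and $K$. Masking a kernel vector with a random one is the idea behind linear secret sharing [13].

Our algorithms adapt known ideas: distance to instability [18], Karger's sampling [14], and principal partitions of submodular functions [7].

**Paper structure.** Section 2 formulates the problem. Section 3 presents the lower bound, Section 4 the matching algorithm, and Section 5 the tractable regimes. Section 6 concludes. Full proofs are in the Appendix.

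## 2 Problem formulation and data

**Comparisons.** There are $E\ge3$ entities. As in [10], each user $u$ reports a nonempty list of triples $(e,f,r)$, where the *intensity* $r$ says how much $u$ prefers $f$ to $e$. The size $n$ of a dataset is $E$ plus its number of comparisons.

Running times refer to integer intensities bounded by a constant, as on Tournesol. Hidden constants may depend on $L$, $\eta$ and $\varepsilon$, and $\tilde O$ hides powers of $\log n$. Unless stated otherwise, all users have a unit voting right. This is Solidago's setting when everyone is pretrusted and public, so any end-to-end guarantee must cover it.

**Unanimity and mismatch.** A vector $\theta\in\mathbb R^E$ *fits* user $u$ if there is a scale $s_u>0$ such that
$$r=s_u(\theta_f-\theta_e)\quad\text{for all comparisons }(e,f,r)\text{ of }u.$$
A dataset is *unanimous* for a nonconstant vector $\theta^*$ if $\theta^*$ fits every user. Its *mismatch* is at most $\mu$ if the scales can be chosen with $\max_u s_u\le(1+\mu)\min_u s_u$. We write $\bar\theta$ for the positive affine transform of $\theta$ with minimum $-1$ and maximum $1$.

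**Redundancy.** A dataset is *$K$-redundant* if it is unanimous for some $\theta^*$ and, after the removal of any set of at most $K$ users, only positive affine transforms of $\theta^*$ fit the remaining users.

**Problem formulation.** A *pipeline* is a possibly randomized algorithm that maps a dataset to scores $\rho\in[-1,1]^E$.

- It is *$L$-resilient* if, on every dataset, removing one user changes each $\mathbb E[\rho_e]$ by at most $L$.
- It is *$\eta$-accurate* on a redundant dataset if $|\mathbb E[\rho_e]-\bar\theta^*_e|\le\eta$ for all $e$. It is *exact* there if $\rho=\bar\theta^*$.

For deterministic pipelines, the first condition is the resilience of [1, 10]. Their outputs can be clipped to $[-1,1]$ without harming either property.

**Hardness assumption.** Randomized SETH states that for every $\varepsilon>0$ there is a $q$ such that no bounded-error algorithm solves $q$-SAT on $m$ variables in time $O(2^{(1-\varepsilon)m})$.

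An instance of *$k$-Orthogonal Vectors* ($k$-OV) consists of vectors $v_{i,a}\in\{0,1\}^d$, for $i\in[k]$ and $a\in[B]$. A *solution* is a tuple $(a_1,\dots,a_k)$ with $\prod_i v_{i,a_i}[j]=0$ for all $j\in[d]$. We use the following standard fact [11, 19].

**Proposition 2.1.** *Assume randomized SETH. For all $k\ge2$ and $\varepsilon>0$, no bounded-error algorithm decides $k$-OV with $d\le(\log_2B)^2$ in time $O(B^{k-\varepsilon})$.*

## 3 Lower bound

**Theorem 3.1.** *Assume randomized SETH. Fix an integer $k\ge2$, reals $L>0$ and $\eta\ge0$ with $kL+\eta<1$, and $\varepsilon\in(0,1)$. Let $\delta=\varepsilon/(4k(k+1))$. No $L$-resilient pipeline with expected running time $O(n^{k-\varepsilon})$ is $\eta$-accurate on all sufficiently large datasets that are $n^\delta$-redundant, have mismatch at most $n^{-1+\varepsilon}$, and use only the intensities $0$ and $1$.*

We first turn a $k$-OV instance into linear equations, then express these equations with comparisons.

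### 3.1 From orthogonal vectors to linear equations

**Lemma 3.2.** *Given a $k$-OV instance and an integer $K\ge1$, let $P=(1+(K-1)\lceil\log_2B\rceil)(d+1)$ and $N=kBP^{k-1}$. Split the coordinates of $\mathbb R^N$ into $kB$ blocks of size $P^{k-1}$. In time $\tilde O(BP^k)$, one can build a matrix $A$ and a linear form $t$ on $\mathbb R^N$ with the following properties.*

1. *$A$ has at most $kP^k$ rows. Each has at most $2B$ nonzero entries, all equal to $\pm1$. The form $t$ is a sum of $B$ coordinates.*
2. *If the instance has a solution, then some $z\in\{0,1\}^N$ supported on $k$ blocks satisfies $Az=0$ and $t(z)=1$.*
3. *Otherwise, every nonzero $z\in\mathbb R^N$ with $Az=0$ is nonzero on more than $K$ blocks.*

*Proof sketch.* Attach a tag to each input vector, so that any $K$ tags from one list are linearly independent. The equations describe one tensor of order $k$ in $k$ ways, once along each list. If few blocks are nonzero, this tensor is a unique combination of products of tagged vectors. Further equations force every product that occurs to be a solution. See Appendix A.1. ∎

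### 3.2 From linear equations to comparisons

Let
$$\gamma=1-\eta-kL,\qquad Q=\lceil4kP^{k-1}/\gamma\rceil,\qquad H=3BQ.$$
For $y\in\{0,\dots,Q\}^N$ and $\sigma\in\{-1,1\}$, we define a dataset $\mathcal D(y,\sigma)$. Its entities are *registers* and their *twins*. Each has a *value*, which will be its true score.

**Registers.** They are of three kinds.

- The *ruler* consists of $g_{-H},\dots,g_H$, where $g_j$ has value $j$.
- The *inputs* are one register of value $y_i$ for each $i\in[N]$, and one of value $\sigma$.
- The *partial sums* evaluate the following forms: each nonzero row of $Ay$, the form $2t(y)-\sigma$, and the form $H\sigma$. Write each form as a sum of signed inputs, with repetitions. This takes $H$ terms for $H\sigma$ and at most $2B+1$ for the others. Create a register for each nonempty partial sum, and let $g_0$ stand for the empty one.

The last register of the form $H\sigma$ is the *target*. All registers have values in $[-H,H]$. Each register $x$ has a twin $x^+$, whose value is larger by $B$.

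**Steps.** A *step* is a relation $x'=x+x''$ between registers. There is a step $g_{j+1}=g_j+g_1$ for each $j\ne0$ with $-H\le j<H$. There is also a step for each pair of consecutive partial sums, where $x''$ is the input being added. If the input is subtracted, we exchange $x$ and $x'$. In every step, the value of $x''$ lies in $[-1,Q]$.

**Users.** The dataset contains $K+1$ copies of each of the following users.

1. For each register $x\ne g_0$, a user reports $(x,x^+,1)$ and $(g_0,g_0^+,1)$.
2. For each step $x'=x+x''$, a user reports $(x,(x')^+,1)$ and $(g_0,(x'')^+,1)$.
3. A user reports the tie $(g_0^+,g_B,0)$.
4. For each form other than $H\sigma$, a user ties its last register to the ruler entity of the same value.

In addition, each of the $kB$ blocks has a single *block user*. This user ties each input of the block to the ruler entity of the same value.

**Lemma 3.3.** *The size $n$ of $\mathcal D(y,\sigma)$ does not depend on $(y,\sigma)$, and $n=O(KBP^k)$. Moreover:*

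1. *The dataset is unanimous for the vector of values, with mismatch at most $(Q+1)/(B-1)$. The normalized value of the target is $(2H\sigma-B)/(2H+B)$.*
2. *If the $k$-OV instance has no solution, the dataset is $K$-redundant.*
3. *If it has one, let $z$ be as in Lemma 3.2. For all $y\in\{0,\dots,Q-1\}^N$, the datasets $\mathcal D(y,-1)$ and $\mathcal D(y+z,1)$ differ in at most $k$ users.*

*Proof sketch.* Users of types 1 and 2 force the additions to be correct, and they only describe gaps close to $B$. The copied users reveal $Ay$ and $2t(y)-\sigma$. Both are unchanged when $(y,-1)$ is replaced by $(y+z,1)$. See Appendix A.2. ∎

### 3.3 Hiding the target's score

*Proof sketch of Theorem 3.1.* Draw $y$ uniformly at random, and compare the target's expected scores for $\sigma=1$ and $\sigma=-1$. If there is no solution, accuracy makes them differ by nearly $2-2\eta$ or more. If there is one, $y$ and $y+z$ have almost the same distribution, so resilience bounds the difference by little more than $2kL$. A constant number of runs distinguishes the two cases. See Appendix A.3. ∎

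The proof only applies resilience to unanimous datasets. It also extends to the input model of [1], where each user scores some entities, and $\theta$ fits the user if these scores are a positive affine transform of the corresponding entries of $\theta$. There, $n$ counts entities and reported scores.

**Proposition 3.4.** *Theorem 3.1 holds in the model of [1], without the restrictions on mismatch and intensities.*

The proof is in Appendix A.4.

## 4 Matching algorithm

**Costs.** Fix the shift by working in $X=\{\theta\in\mathbb R^E:\theta_1=0\}$. Let $V_u$ be the subspace of vectors $\theta\in X$ whose differences $\theta_f-\theta_e$, over the comparisons of $u$, form a real multiple of the vector of intensities of $u$. Given voting rights $w_u\ge0$, define the *cost* of a subspace $V\subseteq X$ and the *orientation* of a vector $\theta$ by
$$c_w(V)=\sum_{u:\,V\not\subseteq V_u}w_u,\qquad b_w(\theta)=\sum_uw_u\,\mathrm{sign}\Big(\sum_{(e,f,r)\text{ of }u}r(\theta_f-\theta_e)\Big).$$
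We omit $w$ when all voting rights equal $1$.

**Margins.** A *margin* assigns a number $m_w(\ell)\ge0$ to each line $\ell\subseteq X$ through the origin, subject to two conditions. For each $\ell$, it is $1$-Lipschitz in $w$ for the $\ell_1$ norm. For each $w$, at most one line has a positive margin.

The associated rule outputs $0$ if all margins vanish. If $\ell=\mathbb R\theta$ has a positive margin, it outputs
$$\rho=\mathrm{median}\{-h,\ Lb_w(\theta),\ h\}\cdot\bar\theta,\qquad h=\min\{1,Lm_w(\ell)\}.\tag{1}$$
Both factors change sign with $\theta$, so the output depends only on $\ell$.

**Proposition 4.1.** *For any margin, this rule is $L$-Lipschitz from $(w,\|\cdot\|_1)$ to $(\rho,\|\cdot\|_\infty)$, and hence $L$-resilient. It is exact on a $K$-redundant dataset if $K+1\ge1/L$ and the line of $\theta^*$ has margin at least $1/L$.*

We apply this to the lead of the best line over the second best, capped at $1/L$:
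$$m_w(\ell)=\max\Big\{0,\ \min\big\{1/L,\ \min_{\ell'\ne\ell}c_w(\ell')\big\}-c_w(\ell)\Big\}.\tag{2}$$

**Theorem 4.2.** *Fix $L\in(0,1)$ and let $k=\lceil1/L\rceil-1$. The rule given by (1) and (2) is $L$-resilient and is exact on every $k$-redundant dataset. It can be computed without error in expected time $\tilde O(n^{\max(k,5)})$.*

*Proof sketch.* Only lines that violate at most $k$ users matter, so we enumerate the sets of at most $k$ users. Each set requires a rank computation. Eliminating its two most active users in advance brings the total work down to $\tilde O(n^k+n^5)$. See Appendix B. ∎

For $L<1/5$ we have $k\ge5$, so the exponents in Theorems 3.1 and 4.2 agree. Under randomized SETH, the optimal exponent is thus $k$ for every error $\eta<1-kL$ and every redundancy requirement between $k$ and $n^{o(1)}$.

## 5 Tractable regimes

**Nearly identical scales.** Consider the following pipeline. Keep each user independently with probability $L/2$. If the kept comparisons connect all entities, choose a spanning tree, solve $\hat\theta_f-\hat\theta_e=r$ along its edges, and output the normalization of $\hat\theta$. If they do not, or if $\hat\theta$ is constant, output $0$.

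**Theorem 5.1.** *Let $L,\eta\in(0,1)$. This pipeline is $L$-resilient and runs in time $\tilde O(n)$. It is $\eta$-accurate on every $K$-redundant dataset with mismatch at most $\eta/(8E)$, for any integer $K\ge\frac2L\lceil3\ln(2E/\eta)\rceil$.*

Since $E\le n$, the mismatch $n^{-1+\varepsilon}$ in Theorem 3.1 cannot be lowered to $\eta/(8n)$ when $\eta>0$. The transition between near-linear time and exhaustive search therefore occurs at mismatch $n^{-1+o(1)}$.

**Linear redundancy.** Consider instead the margin
$$m_w(\ell)=\max\Big\{0,\ \min_{V\supsetneq\ell}\frac{c_w(V)-c_w(\ell)\dim V}{\dim V-1}\Big\},\tag{3}$$
where $V$ ranges over subspaces of $X$.

**Theorem 5.2.** *The rule given by (1) and (3) is $L$-resilient and is exact on every $K$-redundant dataset, for any integer $K\ge E/L$. It can be computed deterministically in polynomial time, with an exponent independent of $L$.*

Both theorems are proved in Appendix C.

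## 6 Conclusion

In the noiseless model, end-to-end resilience is compatible with exact recovery as soon as the data survive the removal of $\lceil1/L\rceil-1$ users. Under randomized SETH and for $L<1/5$, this same number is the optimal exponent of the running time. A fast successor to Solidago with such guarantees must therefore assume more. It may assume direct overlap between users as in [1], almost identical scales, or much greater redundancy. We leave open the complexity for redundancies between $n^\delta$ and $E/L$, as well as for random comparison graphs.

# Appendix

## A Lower bound (proofs)

### A.1 Proof of Lemma 3.2

**Tags.** We use the columns of a BCH parity-check matrix. Let $h=\lceil\log_2B\rceil$ and $F=1+(K-1)h$. Choose distinct elements $\alpha_1,\dots,\alpha_B$ of $\mathbb F_{2^h}$. Let $\varphi_a\in\{0,1\}^F$ consist of a $1$ followed by the binary coordinates of $\alpha_a,\alpha_a^2,\dots,\alpha_a^{K-1}$.

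Any $K$ or fewer tags are independent over $\mathbb F_2$, since a dependency would give one between columns of a Vandermonde matrix. They thus have an odd maximal minor, and are independent over $\mathbb R$.

Define
$$\psi_{i,a}=\varphi_a\otimes(1,v_{i,a})\in\{0,1\}^P,$$
with coordinates $(f,j)\in[F]\times\{0,\dots,d\}$. The coordinates with $j=0$ form $\varphi_a$. So for each $i$, any $K$ or fewer of the vectors $\psi_{i,a}$ are independent.

**Equations.** View $z\in\mathbb R^N$ as a family of blocks $Z_{i,a}\in(\mathbb R^P)^{\otimes(k-1)}$. For $i\in[k]$, define a tensor of order $k$ by
$$T_i(z)[p_1,\dots,p_k]=\sum_{a\in[B]}\psi_{i,a}[p_i]\;Z_{i,a}[p_1,\dots,p_{i-1},p_{i+1},\dots,p_k].$$
The system $Az=0$ consists of the equations
$$T_i(z)=T_1(z)\qquad\text{for }2\le i\le k,\tag{4}$$
$$T_1(z)[(f_1,j),\dots,(f_k,j)]=0\qquad\text{for }j\in[d]\text{ and }f_1,\dots,f_k\in[F].\tag{5}$$
Let $t(z)=T_1(z)[(1,0),\dots,(1,0)]$. There are $(k-1)P^k+dF^k\le kP^k$ equations. Property 1 and the construction time follow from these formulas.

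**Property 2.** Given a solution, set $Z_{i,a_i}=\bigotimes_{i'\ne i}\psi_{i',a_{i'}}$, and set all other blocks to zero. Every $T_i(z)$ then equals $\bigotimes_{i'}\psi_{i',a_{i'}}$, so (4) holds and $t(z)=1$. Each entry in (5) is a multiple of $\prod_iv_{i,a_i}[j]=0$.

**Property 3.** Suppose that $z\ne0$ satisfies $Az=0$ and has at most $K$ nonzero blocks. Let $W_i=\{a:Z_{i,a}\ne0\}$, and let $T$ be the common value of the tensors $T_i(z)$.

For each $i$, the family $(\psi_{i,a})_{a\in W_i}$ is independent. Since some $W_i$ is nonempty, $T=T_i(z)\ne0$.

Extend each of these $k$ families to a basis of $\mathbb R^P$, and expand $T$ in the product basis. As $T=T_i(z)$, only basis vectors indexed by $W_i$ occur in position $i$. Hence
$$T=\sum_{\mathbf a\in W_1\times\dots\times W_k}\lambda_{\mathbf a}\bigotimes_i\psi_{i,a_i},$$
with some $\lambda_{\mathbf a}\ne0$. For each $j\in[d]$, the equations (5) now read
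$$\sum_{\mathbf a}\lambda_{\mathbf a}\Big(\prod_iv_{i,a_i}[j]\Big)\bigotimes_i\varphi_{a_i}=0.$$
The tensors $\bigotimes_i\varphi_{a_i}$ in this sum are independent, so every coefficient vanishes. Any $\mathbf a$ with $\lambda_{\mathbf a}\ne0$ is therefore a solution of the $k$-OV instance. ∎

### A.2 Proof of Lemma 3.3

We have $N,H=O(BP^{k-1})$, and there are $O(BP^k)$ partial sums. Each register accounts for $O(K)$ comparisons, so $n=O(KBP^k)$. The pair $(y,\sigma)$ only affects which ruler entities appear in ties, so it does not affect $n$.

**Property 1.** Under the vector of values, both comparisons of a type 1 user span a gap of $B$. Both comparisons of a type 2 user span a gap of $B$ plus the value of $x''$, which lies in $[B-1,B+Q]$. Give each of these users the inverse of their gap as scale.

All other users report correct ties, and may be given the scale $1/B$. The mismatch is thus at most
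$$\frac{B+Q}{B-1}-1=\frac{Q+1}{B-1}.$$
The extreme values are $-H$ and $H+B$, and the target has value $H\sigma$. This gives its normalized value.

**Property 2.** Remove at most $K$ users, and let $\theta$ fit the others. A copy of every user of types 1 to 4 remains. Type 1 gives $\theta(g_0^+)>\theta(g_0)$. After a positive affine transformation, we may assume that $\theta(g_0)=0$ and $\theta(g_0^+)=B$.

Type 1 then gives $\theta(x^+)=\theta(x)+B$ for all registers $x$. Type 2 gives
$$\theta(x')+B-\theta(x)=\theta(x'')+B,$$
so $\theta$ respects every step. In particular, $\theta(g_j)=j\,\theta(g_1)$. Type 3 forces $\theta(g_1)=1$.

Let $(y',\sigma')$ be the entries of $\theta$ on the inputs. Since the steps are respected, type 4 gives
$$Ay'=Ay,\qquad 2t(y')-\sigma'=2t(y)-\sigma.$$
The vector $y'-y$ vanishes on every block whose user remains, so it has at most $K$ nonzero blocks. Lemma 3.2 implies $y'=y$, and then $\sigma'=\sigma$. The steps now determine all partial sums, so $\theta$ is the vector of values.

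**Property 3.** Users of types 1 to 3 do not depend on $(y,\sigma)$. Users of type 4 depend only on $Ay$ and $2t(y)-\sigma$. We have
$$A(y+z)=Ay,\qquad 2t(y+z)-1=2t(y)+1,$$
so these users are the same in both datasets. Only the users of the $k$ blocks supporting $z$ can differ. ∎

### A.3 Proof of Theorem 3.1

Suppose that such a pipeline exists. Take a $k$-OV instance with $B$ large and $d\le(\log_2B)^2$, and set $K=\lceil B^{2\delta}\rceil$.

**Parameters.** We have $P\le B^{2\delta+o(1)}$, and therefore
$$B\le n\le B^{1+2\delta(k+1)+o(1)}=B^{1+\varepsilon/(2k)+o(1)}\le B^2.$$
In particular, $K\ge n^\delta$. The mismatch $\mu$ is at most $(Q+1)/(B-1)\le B^{-1+\varepsilon/(2k)+o(1)}$. Thus
$$\mu\,n^{1-\varepsilon}\le B^{-\varepsilon+\varepsilon/k+o(1)}\le1.$$
Whenever $\mathcal D(y,\sigma)$ is $K$-redundant, the pipeline is therefore $\eta$-accurate on it.

Let $G(y,\sigma)\in[-1,1]$ be the expected score of the target on $\mathcal D(y,\sigma)$. For $y$ uniform on $\{0,\dots,Q-1\}^N$, define
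$$\Delta=\mathbb E_y[G(y,1)]-\mathbb E_y[G(y,-1)].$$

**If there is no solution.** By Lemma 3.3, all these datasets are $K$-redundant. The two normalized values of the target differ by
$$\frac{4H}{2H+B}\ge2-\frac BH=2-\frac1{3Q}\ge2-\frac\gamma3.$$
Accuracy gives
$$\Delta\ge2-\frac\gamma3-2\eta=2kL+\frac{5\gamma}3.$$

**If there is a solution.** By Lemma 3.3, we can go from $\mathcal D(y,-1)$ to $\mathcal D(y+z,1)$ by removing at most $k$ users and adding at most $k$ users. Resilience gives
$$G(y+z,1)-G(y,-1)\le2kL.$$
Shifting one uniform coordinate by $1$ changes its distribution by $1/Q$ in total variation. The vector $z$ has at most $kP^{k-1}$ nonzero coordinates, all equal to $1$. So the distributions of $y$ and $y+z$ are within total variation $kP^{k-1}/Q\le\gamma/4$. As $|G|\le1$, we obtain
$$\mathbb E_y[G(y,1)]-\mathbb E_y[G(y+z,1)]\le\frac\gamma2,\qquad\text{and hence}\qquad\Delta\le2kL+\frac\gamma2.$$

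**Deciding the instance.** The two bounds on $\Delta$ differ by more than $\gamma$. Averaging $O(1/\gamma^2)$ independent runs, each with a fresh $y$, distinguishes them with probability $0.9$. Each dataset is built in time $\tilde O(n)$, without knowledge of $z$. Since $k-\varepsilon>1$, the total expected time is
$$O(n^{k-\varepsilon})\le B^{(k-\varepsilon)(1+\varepsilon/(2k))+o(1)}=O(B^{k-\varepsilon/2}).$$
Stopping after ten times this bound yields a bounded-error algorithm for $k$-OV, which contradicts Proposition 2.1. ∎

### A.4 Proof of Proposition 3.4

A user who gives three entities the scores $0,1,2$ asserts that they are increasing and equally spaced. We call such a user a *triple*, and we include $K+1$ copies of each triple below.

Extend the ruler to $\pm H'$, where $H'=H+B+1$, and add a triple for every three consecutive ruler entities. These triples determine the ruler up to a positive affine transformation.

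A user of type 1 or 2 asserts an equality of gaps, which can be written $\theta_a+\theta_b=\theta_{a'}+\theta_{b'}$. Replace this user by five new entities $p,q,p',q',o$ and the six triples
$$(g_{-H'},p,a),\quad(b,q,g_{H'}),\quad(p,o,q),\quad(g_{-H'},p',a'),\quad(b',q',g_{H'}),\quad(p',o,q').$$
The values of $a,b,a',b'$ lie strictly between $-H'$ and $H'$. So these triples are increasing for every $(y,\sigma)$. With the ruler normalized, they determine the new entities and force
$$\theta_a+\theta_b=4\theta_o=\theta_{a'}+\theta_{b'}.$$

Users of types 3 and 4 give equal scores to the two entities they tie. Each block user reports the values of the block's inputs, together with those of $g_0$ and $g_1$.

The size grows by a constant factor, and the triples do not depend on $(y,\sigma)$. Properties 2 and 3 of Lemma 3.3 hold with the same proofs. The two normalized values of the target now differ by $2H/H'\ge2-1/Q\ge2-\gamma/3$. The argument of Appendix A.3 then applies. ∎

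## B Matching algorithm (proofs)

We first record what redundancy implies for costs and orientations.

**Lemma B.1.** *Let $K$ be an integer, and consider a $K$-redundant dataset with $\theta^*\in X$. Let $\ell^*=\mathbb R\theta^*$. Then $c(\ell^*)=0$ and $b(\theta^*)\ge K+1$. Every subspace $V\not\subseteq\ell^*$ has $c(V)\ge K+1$.*

*Proof.* Unanimity gives $c(\ell^*)=0$. It also shows that $b(\theta^*)$ counts the users with a nonzero intensity. If there were at most $K$ of them, $-\theta^*$ would fit all the others, contradicting redundancy.

Suppose that $\theta\in X\setminus\ell^*$ lies in $V_u$ for all but $K$ users. For small $\lambda>0$, the vector $\theta^*+\lambda\theta$ fits all of those users, since their scales remain positive. It is not an affine transform of $\theta^*$, which again contradicts redundancy. ∎

### B.1 Proof of Proposition 4.1

For any line $\ell$, let $\rho^\ell(w)$ denote the expression (1). It vanishes when $m_w(\ell)=0$. Its coefficient is the median of three $L$-Lipschitz functions of $w$, and $\|\bar\theta\|_\infty=1$. So $\rho^\ell$ is $L$-Lipschitz.

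Take two vectors $w,w'$. If at most one line has a positive margin at either of them, both outputs are given by a single function $\rho^\ell$, and we are done.

Otherwise, distinct lines $\ell$ and $\ell'$ have positive margins at $w$ and $w'$ respectively. The subsets of the segment $[w,w']$ where these margins are positive are open, nonempty and disjoint. Both margins therefore vanish at some point $w''$ of the segment. Then
$$\|\rho^\ell(w)-\rho^{\ell'}(w')\|_\infty\le L\|w-w''\|_1+L\|w''-w'\|_1=L\|w-w'\|_1.$$

Finally, if $m(\ell^*)\ge1/L$ and $K+1\ge1/L$, Lemma B.1 shows that the coefficient of $\bar\theta^*$ in (1) equals $1$. ∎

### B.2 Proof of Theorem 4.2

**Resilience and accuracy.** The expression (2) is built by taking minima and maxima of finitely many affine functions of $w$, with coefficients in $[-1,1]$. It is thus $1$-Lipschitz. It is positive only for a line that is strictly cheaper than all others, so it is a margin.

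On a $k$-redundant dataset, Lemma B.1 and $k+1\ge1/L$ give $m(\ell^*)=1/L$. Proposition 4.1 applies.

**Reduction to dimensions.** For a set $R$ of users, let $V^R=\bigcap_{u\notin R}V_u$. Search for a smallest $R$ with $|R|\le k$ and $\dim V^R\ge1$. If none exists, every line costs at least $1/L$. If $\dim V^R\ge2$, several lines share the minimum cost. In both cases the output is $0$.

Otherwise, $\ell=V^R$ is a cheapest line, and by minimality it violates exactly the users of $R$. So $\ell\subseteq V^{R'}$ if and only if $R\subseteq R'$. The least cost of another line is therefore the least size of a set $R'$ with
$$\dim V^{R'}>\mathbf 1[R\subseteq R'].$$
To evaluate (2), it suffices to run this second search over $|R'|\le k$.

**Estimating all dimensions.** Let $n_u\ge1$ be the number of comparisons of user $u$. Then $V_u$ is the kernel of a matrix $M_u$ with $n_u$ rows and bounded integer entries. Indeed, write $D_j$ for the difference $\theta_f-\theta_e$ in the $j$-th comparison of $u$. If some intensity $r_{j_0}$ is nonzero, take the rows $r_{j_0}D_j-r_jD_{j_0}$. Otherwise take the rows $D_j$.

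Stack the matrices $M_u$ into $M$, and work modulo a random prime $p\in[n^{k+3},2n^{k+3}]$. Compute a square matrix $C$ whose kernel is the column space of $M$. Its columns are grouped by user, and $C_R$ denotes the columns of the users in $R$. Over $\mathbb F_p$, the vectors $\theta$ for which $M\theta$ is supported on $R$ form a space of dimension
$$\dim\ker M+\sum_{u\in R}n_u-\operatorname{rank}C_R.\tag{6}$$

Draw a uniformly random square matrix $\Gamma$. For each set $S$ of at most two users, compute $\operatorname{rank}C_S$, a square matrix $\Pi_S$ whose kernel is the column space of $C_S$, and the product $\Gamma\Pi_SC$. This takes $O(n^5)$ field operations in total.

Given $R$, let $S$ consist of its two users with the largest $n_u$, or let $S=R$ if $|R|\le2$. Then
$$\operatorname{rank}C_R=\operatorname{rank}C_S+\operatorname{rank}(\Pi_SC)_{R\setminus S}.$$
Let $q=\sum_{u\in R\setminus S}n_u$. We estimate the last rank by the rank of the first $q$ rows of $(\Gamma\Pi_SC)_{R\setminus S}$. This estimate is never too large, and it is correct with probability at least $1-q/p$.

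It takes $O(1+q^3)$ operations. Since $q$ is at most $k$ times the third largest $n_u$ in $R$, this is $O(\prod_{u\in R}n_u)$. Summing over $R$ gives
$$\sum_{|R|\le k}\ \prod_{u\in R}n_u\le\Big(1+\sum_un_u\Big)^k\le n^k.$$

**Removing errors.** Reduction modulo $p$ can only decrease ranks. So the resulting estimate of (6) is never smaller than the true dimension $\dim V^R$.

For each of the at most $n^k$ sets $R$, fix a nonzero minor of maximal order among the rows of $M$ outside $R$. It has $O(n\log n)$ prime factors. With probability $1-o(1)$, the prime $p$ divides none of these minors and all rank estimates are correct.

Run both searches by increasing set size, using the estimates. Verify each set found by exact elimination over $\mathbb Q$, in time $\tilde O(n^5)$, and restart with fresh randomness if a verification fails. Since dimensions are never underestimated, no valid set is skipped. The output is thus always correct, and the expected time is $\tilde O(n^k+n^5)$. ∎

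## C Tractable regimes (proofs)

### C.1 Proof of Theorem 5.1

The running time is that of a graph traversal. Couple the runs with and without a user $u$. They can differ only if $u$ is kept, which has probability $L/2$, and each score then changes by at most $2$. This proves resilience.

**Connectivity.** Let $S$ be a nonempty proper subset of the entities. More than $K$ users have a comparison between $S$ and its complement. Otherwise, $\theta^*+\lambda\mathbf 1_S$ would fit all remaining users for every real $\lambda$. These vectors do not all order the entities in the same way, contradicting redundancy.

Let $J=\lceil3\ln(2E/\eta)\rceil$. Consider $J$ independent rounds, each keeping every user with probability $1/(K+1)$. As $J/(K+1)\le L/2$, their union can be coupled to lie inside the pipeline's sample.

Suppose that $\nu\ge2$ components remain before a round. Each is joined to another with probability at least $1-\exp(-1)$. The number of components drops by at least half the number of joined ones, so its expectation becomes at most $0.7\nu$. The sample is therefore disconnected with probability at most $0.7^JE\le\eta/2$. In that case the error is at most $1$.

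**Error on a connected sample.** Rescale $\theta^*$ so that all scales lie in $[1,1+\mu]$, and let $D$ be its range. Each intensity differs from the true gap by at most $\mu D$. Up to a shift, we thus have $\|\hat\theta-\theta^*\|_\infty\le E\mu D$.

Apply to both vectors the affine map that normalizes $\theta^*$. They are then within $2E\mu\le\eta/4$ of each other. Normalizing the image of $\hat\theta$ moves its extreme entries by at most $\eta/4$. Being affine, this normalization moves every entry by at most that much. The error is thus at most $\eta/2$ on a connected sample, and at most $\eta$ in expectation. ∎

### C.2 Proof of Theorem 5.2

**Resilience and accuracy.** In the fraction in (3), the coefficient of $w_u$ is $-1$ if $\ell\not\subseteq V_u$. Otherwise it is $0$ or $1/(\dim V-1)$. So (3) is $1$-Lipschitz.

If $\ell'\ne\ell$ and $c_w(\ell')\le c_w(\ell)$, the plane $V=\ell+\ell'$ has cost at most $2c_w(\ell)$, and thus $m_w(\ell)=0$. Hence (3) is a margin.

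On a $K$-redundant dataset, Lemma B.1 gives $m(\ell^*)\ge(K+1)/(E-2)\ge1/L$. Proposition 4.1 applies.

**Computation.** For rational $\lambda>0$, let $\Phi_\lambda(V)=c(V)-\lambda\dim V$. The set function $R\mapsto|R|-\lambda\dim V^R$ is submodular, because $\dim V^R$ is $E-1$ minus the rank of the rows of $M$ outside $R$. It can thus be minimized in polynomial time [8].

If $R$ is a minimizer, then $V^R$ minimizes $\Phi_\lambda$. Indeed, $c(V^R)\le|R|$, and every subspace $V$ lies in $V^{R'}$, where $R'$ is the set of the $c(V)$ users that it violates.

Fix a line $\ell$, and let $\lambda=c(\ell)+x$ with $x>0$. If $V\not\supseteq\ell$, then
$$\Phi_\lambda(V+\ell)\le\Phi_\lambda(V)+c(\ell)-\lambda<\Phi_\lambda(V).$$
So all minimizers contain $\ell$. For $V\supsetneq\ell$, we have
$$\frac{\Phi_\lambda(V)-\Phi_\lambda(\ell)}{\dim V-1}=\frac{c(V)-c(\ell)\dim V}{\dim V-1}-x.$$
Hence $\ell$ is a minimizer if and only if $x\le m(\ell)$, and it is the only one if $x<m(\ell)$.

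A positive margin is a fraction with numerator at most $n$ and denominator at most $E-2$, so it exceeds $1/E$. If some line has a positive margin, we therefore find it by minimizing $\Phi_\lambda$ for $\lambda=j+1/E$, with $j=0,\dots,n$. For each candidate line, we obtain its margin by testing the $O(nE)$ possible fractions $x$. This takes polynomial time. ∎
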